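# A short proof of the complexity of accelerated smoothing for nonconvex-concave min-max problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong and Monteiro showed that a composite nonconvex-concave min-max problem can be solved to primal-dual stationarity in $\mathcal O(\rho_x^{-2}\rho_y^{-1/2})$ oracle calls, and to directional stationarity in $\mathcal O(\delta^{-3})$ oracle calls. This paper gives a short, self-contained proof of these bounds and of their extension to linear constraints, under the same assumptions and oracles. The smoothing is unchanged, but each prox subproblem receives a fixed number of accelerated steps whose index runs backward. The usual one-step inequality, evaluated at a midpoint, shows that such a pass decreases the objective by a multiple of the squared final residual. The complexity follows by summation, as it does for gradient descent. The constants are explicit, and a logarithmic term in the original bounds disappears.

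## 1. Introduction

Our main aim is a simple proof of the complexity theorem of Kong and Monteiro [9] for the min-max composite nonconvex optimization (CNO) problem

$$
\min_{x\in X}\{\hat p(x):=p(x)+h(x)\},\qquad p(x):=\max_{y\in Y}\Phi(x,y). \tag{1}
$$

Here $h$ is closed and convex with domain $X$, the set $Y$ is compact and convex, $\Phi(\cdot,y)$ is smooth and $m$-weakly convex, and $\Phi(x,\cdot)$ is concave but possibly nonsmooth. The set $X$ may be unbounded, and the minimum need not be attained.

As in [9], an *oracle call* consists of $\mathcal O(1)$ evaluations of $\Phi$, $\nabla_x\Phi$, $h$, and the two resolvents

$$
\operatorname*{argmin}_{x'\in X}\Big\{\lambda h(x')+\tfrac12\|x'-x\|^2\Big\},\qquad
\operatorname*{argmax}_{y'\in Y}\Big\{\lambda\Phi(x,y')-\tfrac12\|y'-y\|^2\Big\},\qquad \lambda>0. \tag{2}
$$

The theorem [9, Propositions 8 and 9] has two parts. First, $\mathcal O(\rho_x^{-2}\rho_y^{-1/2})$ oracle calls suffice to find $(\bar u,\bar v,\bar x,\bar y)$ with

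$$
\bar u\in\nabla_x\Phi(\bar x,\bar y)+\partial h(\bar x),\quad
\bar v\in\partial[-\Phi(\bar x,\cdot)](\bar y),\quad
\|\bar u\|\le\rho_x,\quad\|\bar v\|\le\rho_y. \tag{3}
$$

Second, $\mathcal O(\delta^{-3})$ oracle calls suffice to find $\bar x$ for which some $\hat x\in X$ satisfies

$$
\inf_{\|d\|\le1}\hat p'(\hat x;d)\ge-\delta,\qquad\|\hat x-\bar x\|\le\delta. \tag{4}
$$

Theorem 7 proves both parts, with their full dependence on the problem data.

The proof rests on one inequality. Smoothing replaces $\hat p$ by $\phi=f+h$, where $f$ is $m$-weakly convex and has an $M$-Lipschitz gradient. We show that $\mathcal O(\sqrt{M/m})$ explicit steps lead from any $z\in X$ to a point $z^+$ and a vector $u^+\in\nabla f(z^+)+\partial h(z^+)$ such that

$$
\|u^+\|^2\le81m\,[\phi(z)-\phi(z^+)]. \tag{5}
$$

This is the descent inequality of a proximal gradient step, with $m$ in place of $M$.

Our second aim is the linearly constrained problem

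$$
\min_{x\in X}\{\hat p(x):\mathcal Ax=b\}. \tag{6}
$$

Here one also seeks a multiplier $\bar r$, and the first inclusion in (3) is replaced by

$$
\bar u\in\nabla_x\Phi(\bar x,\bar y)+\partial h(\bar x)+\mathcal A^*\bar r,\qquad\|\mathcal A\bar x-b\|\le\eta. \tag{7}
$$

Theorem 8 recovers the bound $\mathcal O(\rho_x^{-2}\rho_y^{-1/2}+\rho_x^{-2}\eta^{-1})$ of [9, Proposition 11].

What we reprove are these oracle complexity guarantees. Like the scheme of [9], ours applies an accelerated composite gradient (ACG) variant to a sequence of prox subproblems of the smoothed problem. The variant is a different one, and we make no claim about the iterates of the particular solver used in [9].

*Related works.* The proof in [9] combines Nesterov's smoothing [13] with the analysis of the accelerated inexact proximal point method in [8]. That analysis uses $\varepsilon$-subgradient certificates and a relative error test for each subproblem. It then needs a final high-accuracy phase and a refinement step to produce a true residual. Later treatments of smooth or smoothed weakly convex problems include [3, 7, 10]. They also place an inner solver with an accuracy requirement inside a proximal point loop.

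For min-max problems, the bounds in [12, 15] carry logarithmic factors, which were recently removed in [4, 16, 19]. The last three papers do not need the second resolvent in (2), and part of their work is due to this weaker oracle. On the other hand, they assume that the coupling is jointly smooth, and their bounds do not separate $m$ from the Lipschitz constant. Table 1 compares the arguments.

| Work | $h$ | Access to $y$ | Components of the proof |
|---|---|---|---|
| [9] with [8] | convex | resolvent | ACG with certificates, relative-error proximal point method, final phase, refinement |
| [4] | convex | gradient and prox | proximal point method, accumulative regularization, accelerated inexact prox method, monotone inclusion solver |
| [16] | indicator | gradient | accelerated saddle-point solver, tracking of its state across subproblems |
| [19] | indicator | gradient | extragradient with momentum, joint envelope and tracking potential, warm-up |
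| This paper | convex | resolvent | one ACG inequality, used with two parameter schedules |

*Table 1. Proofs of the primal-dual bound without a multiplicative logarithm.*

Several ingredients below come from earlier work.

- The ACG step and Lemmas 3 and 4 are standard; see Auslender and Teboulle [1] and Tseng [18].
- Reversing an accelerated schedule to make the gradient of a convex function small is due to Kim and Fessler [5]. Lee, Park, and Ryu [11] gave a composite version, FISTA-G, and the inner product in our potential is modeled on theirs. Schedules with rational coefficients appear in [6, 20].
- Running a forward method before a reversed one was suggested in [14].
- Paquette et al. [17] obtain an inequality like (5) through inner stopping tests, at a logarithmic cost per subproblem.

The contribution here is Lemma 5 and its use in place of the inexact proximal point analysis. The lemma derives the reversed estimate from the ordinary one-step inequality by choosing a midpoint as the comparison point. Unlike FISTA-G, its iteration evaluates gradients only in $X$, which matters because smoothness is assumed only there. We are not aware of an earlier appearance of this derivation.

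*Organization of the paper.* Section 2 contains the assumptions and the smoothing. Section 3 proves (5) and the main theorem. Section 4 treats linear constraints, and Section 5 concludes. The appendix shows how to pass from (3) to (4).

### 1.1. Notation and basic definitions

All spaces are finite-dimensional and Euclidean. We write $\overline{\rm Conv}(Z)$ for the proper lower semicontinuous convex functions with domain $Z$, and $\partial$ for the convex subdifferential. The function $\hat p$ equals $+\infty$ outside $X$, and $\hat p'(x;d):=\lim_{t\downarrow0}[\hat p(x+td)-\hat p(x)]/t$. The diameter of $Y$ is $D_y$. An initial pair $(z_0,y_0)\in X\times Y$ is fixed throughout.

## 2. Preliminaries

We first recall the setting of [9], and then collect the facts about smoothing that we need.

### 2.1. Assumptions and notions of stationary points

The assumptions on (1) are as follows.

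- **(A0)** $X$ and $Y$ are nonempty and convex, and $Y$ is compact.
- **(A1)** For some open $\Omega\supseteq X$, both $\Phi$ and $\nabla_x\Phi$ are defined and continuous on $\Omega\times Y$.
- **(A2)** $h\in\overline{\rm Conv}(X)$, and $-\Phi(x,\cdot)\in\overline{\rm Conv}(Y)$ for each $x\in\Omega$.
- **(A3)** There are $L_x\ge m>0$ and $L_y>0$ such that, for all $x,x'\in X$ and $y,y'\in Y$,

$$
\Phi(x',y)\ge\Phi(x,y)+\langle\nabla_x\Phi(x,y),x'-x\rangle-\tfrac m2\|x'-x\|^2, \tag{8}
$$

$$
\|\nabla_x\Phi(x,y)-\nabla_x\Phi(x',y')\|\le L_x\|x-x'\|+L_y\|y-y'\|. \tag{9}
$$

- **(A4)** $\inf_X\hat p>-\infty$.

For a function $\phi$ bounded below on $X$, we measure the quality of $z_0$ by

$$
\Delta(\phi):=\inf_{w\in X}\{\phi(w)+2m\|w-z_0\|^2\}-\inf_X\phi. \tag{10}
$$

In the notation of [9], $\Delta(\phi)=4mR(\phi;1/(4m))$. It never exceeds $\phi(z_0)-\inf_X\phi$.

The next result is [9, Proposition 1], and it reduces (4) to (3). The appendix gives a direct proof.

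**Proposition 1.** *If (3) holds with $\rho_x,\rho_y\ge0$, then some $\hat x\in X$ satisfies*

$$
\|\hat x-\bar x\|\le\sqrt{2D_y\rho_y/m},\qquad\inf_{\|d\|\le1}\hat p'(\hat x;d)\ge-\rho_x-2\sqrt{2mD_y\rho_y}.
$$

### 2.2. Smooth approximation

For $\xi>0$, let $\Phi_\xi(x,y):=\Phi(x,y)-\|y-y_0\|^2/(2\xi)$, and define

$$
p_\xi(x):=\max_{y\in Y}\Phi_\xi(x,y),\qquad
y_\xi(x):=\operatorname*{argmax}_{y\in Y}\Phi_\xi(x,y),\qquad
g_\xi(x):=\nabla_x\Phi(x,y_\xi(x)). \tag{11}
$$

Evaluating $y_\xi$ and $g_\xi$ takes one oracle call. The map $g_\xi$ is the gradient of $p_\xi$, but we shall not need this fact.

**Proposition 2.** *Under (A0)–(A3), the following hold for all $x,x'\in X$:*

*(a) $p(x)-D_y^2/(2\xi)\le p_\xi(x)\le p(x)$;*

*(b) $(y_0-y_\xi(x))/\xi\in\partial[-\Phi(x,\cdot)](y_\xi(x))$, and this vector has norm at most $D_y/\xi$;*

*(c) $p_\xi(x')\ge p_\xi(x)+\langle g_\xi(x),x'-x\rangle-\frac m2\|x'-x\|^2$;*

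*(d) $\|g_\xi(x)-g_\xi(x')\|\le M_\xi\|x-x'\|$, where $M_\xi:=L_x+\xi L_y^2$.*

*Proof.* Put $y=y_\xi(x)$ and $y'=y_\xi(x')$. Parts (a) and (b) follow from the definition of $D_y$ and the optimality condition for $y$. Part (c) follows from $p_\xi(x')\ge\Phi_\xi(x',y)$ and (8).

For (d), let $\alpha:=\Phi_\xi(\cdot,y)-\Phi_\xi(\cdot,y')$. By strong concavity, both $\alpha(x)$ and $-\alpha(x')$ are at least $\|y-y'\|^2/(2\xi)$. By (9), $\|\nabla\alpha\|\le L_y\|y-y'\|$ on $X$. Hence

$$
\|y-y'\|^2/\xi\le\alpha(x)-\alpha(x')\le L_y\|y-y'\|\,\|x-x'\|.
$$

So $\|y-y'\|\le\xi L_y\|x-x'\|$, and (9) gives (d). ∎

The argument for (d) is the classical stability estimate for optimizers; see, e.g., [2].

## 3. Unconstrained min-max optimization

Subsection 3.1 states and analyzes a backward ACG (BACG) method for smooth problems. Subsection 3.2 applies it to $p_\xi+h$.

### 3.1. BACG method for smooth CNO problems

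Consider $\phi=f+h$, with $f:X\to\mathbb R$, under the following assumptions.

- **(P1)** $h\in\overline{\rm Conv}(X)$ and $\inf_X\phi>-\infty$.
- **(P2)** There are $m,M>0$ and a map $g$ on $X$ such that, for all $x,x'\in X$,

$$
f(x')\ge f(x)+\langle g(x),x'-x\rangle-\tfrac m2\|x'-x\|^2,\qquad\|g(x')-g(x)\|\le M\|x'-x\|. \tag{12}
$$

Set

$$
L:=2(M+m),\qquad N:=\big\lceil\sqrt{2L/m}\,\big\rceil. \tag{13}
$$

Given a center $z\in X$, let

$$
\psi:=f+\tfrac m2\|\cdot-z\|^2,\qquad G:=g+m(\cdot-z),\qquad F:=\psi+h.
$$

By (12), the map $G$ is $(L/2)$-Lipschitz, and for all $a,w\in X$,

$$
0\le\psi(w)-\psi(a)-\langle G(a),w-a\rangle\le\langle G(w)-G(a),w-a\rangle\le\tfrac L2\|w-a\|^2. \tag{14}
$$

The second inequality is the first with $a$ and $w$ exchanged. The first also shows that $\psi$, and hence $F$, is convex on $X$.

For $\theta\in(0,1]$ and $\tau>0$, an *ACG step* maps $(x,v)\in X\times X$ to $(x^+,v^+)$ by

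$$
\begin{aligned}
a&=(1-\theta)x+\theta v,\\
v^+&=\operatorname*{argmin}_{w\in X}\Big\{\langle G(a),w\rangle+h(w)+\tfrac1{2\tau}\|w-v\|^2\Big\},\\
x^+&=(1-\theta)x+\theta v^+.
\end{aligned} \tag{15}
$$

All three points lie in $X$. A step uses one value of $g$ and one resolvent of $h$.

A *pass from $z$* takes $z$ as the center, starts at $x=v=z$, performs $N$ steps, and returns the last $x$, which we call $z^+$. We use two schedules:

- a *forward pass* takes $\theta=\dfrac2{j+1}$ and $\tau=\dfrac j{2L}$ for $j=1,2,\dots,N$;
- a *backward pass* takes $\theta=\dfrac4{j+3}$ and $\tau=\dfrac j{4L}$ for $j=N,N-1,\dots,1$.

A backward pass also returns $u^+:=g(z^+)-G(a)+4L(a-z^+)$, where $a$ is the point used in its last step.

---

**BACG method**

**Input:** $(g,h,m,M)$ as in (P1)–(P2), a point $z_0\in X$, and a tolerance $\rho>0$.

**Output:** a pair $(\bar x,\bar u)$ with $\bar u\in g(\bar x)+\partial h(\bar x)$ and $\|\bar u\|\le\rho$.

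(0) Let $z$ be the result of a forward pass from $z_0$.

(1) Obtain $(z^+,u^+)$ by a backward pass from $z$.

(2) If $\|u^+\|\le\rho$, output $(z^+,u^+)$. Otherwise set $z=z^+$ and go to step 1.

---

Both passes are analyzed with the following inequality.

**Lemma 3.** *For every $w\in X$, the step (15) satisfies*

$$
F(x^+)\le(1-\theta)F(x)+\theta F(w)+\frac\theta{2\tau}\Big[\|v-w\|^2-\|v^+-w\|^2-(1-L\theta\tau)\|v^+-v\|^2\Big]. \tag{16}
$$

*Proof.* The function $\ell:=\psi(a)+\langle G(a),\cdot-a\rangle+h$ is convex, and $\ell\le F\le\ell+\frac L2\|\cdot-a\|^2$ by (14). Since $x^+-a=\theta(v^+-v)$,

$$
F(x^+)\le(1-\theta)F(x)+\theta\ell(v^+)+\tfrac{L\theta^2}2\|v^+-v\|^2.
$$

The point $v^+$ minimizes the $(1/\tau)$-strongly convex function $\ell+\|\cdot-v\|^2/(2\tau)$, and $\ell(w)\le F(w)$. Therefore

$$
\ell(v^+)\le F(w)+\tfrac1{2\tau}\big[\|v-w\|^2-\|v^+-w\|^2-\|v^+-v\|^2\big].
$$

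Substituting this into the previous inequality gives (16). ∎

The forward pass serves only to make the final bound depend on $\Delta(\phi)$ rather than on $\phi(z_0)-\inf_X\phi$.

**Lemma 4.** *A forward pass from $z$ gives $\phi(z^+)\le\phi(w)+2m\|w-z\|^2$ for every $w\in X$.*

*Proof.* Here $L\theta\tau\le1$, so multiplying (16) by $j(j+1)$ yields

$$
j(j+1)[F(x^+)-F(w)]+2L\|v^+-w\|^2\le(j-1)j[F(x)-F(w)]+2L\|v-w\|^2.
$$

Summing over $j$ and using $N^2\ge2L/m$ gives $F(z^+)\le F(w)+m\|w-z\|^2$. The claim follows because $F=\phi+\frac m2\|\cdot-z\|^2$. ∎

The next lemma is the heart of the paper.

**Lemma 5.** *A backward pass from $z$ gives $u^+\in g(z^+)+\partial h(z^+)$ and*

$$
\|u^+\|^2\le81m\,[\phi(z)-\phi(z^+)].
$$

*Proof.* Let the step with index $j$ map $(x_j,v_j)$ to $(x_{j-1},v_{j-1})$, so that $x_N=v_N=z$. The last step has $\theta=1$ and $\tau=1/(4L)$. Thus it uses $a=v_1$ and ends at $x_0=v_0=z^+$. Its optimality condition is $4L(v_1-z^+)-G(v_1)\in\partial h(z^+)$, which is the stated inclusion.

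Define

$$
d_j:=F(x_j)-F(z^+),\qquad E_j:=j(j+1)d_j+8L\langle v_j-x_j,\,v_j-z^+\rangle.
$$

We apply (16) to step $j$ at the midpoint $w=(x_j+z^+)/2$. For this choice,

$$
F(w)\le F(z^+)+\tfrac12d_j,\qquad
\|v-w\|^2=\langle v-x_j,\,v-z^+\rangle+\tfrac14\|x_j-z^+\|^2\quad\text{for all }v.
$$

The parameters satisfy

$$
1-\frac\theta2=\frac{j+1}{j+3},\qquad\frac\theta{2\tau}=\frac{8L}{j(j+3)},\qquad1-L\theta\tau=\frac3{j+3}.
$$

Subtracting $F(z^+)$ from both sides of (16) and multiplying by $j(j+3)$ therefore gives

$$
j(j+3)d_{j-1}+8L\langle v_{j-1}-x_j,\,v_{j-1}-z^+\rangle+\frac{24L}{j+3}\|v_{j-1}-v_j\|^2\le E_j. \tag{17}
$$

By (15), $v_{j-1}-x_{j-1}=\frac{j-1}{j+3}(v_{j-1}-x_j)$. So for $j\ge2$ the first two terms of (17) add up to $\frac{j+3}{j-1}E_{j-1}$, whence $E_{j-1}\le\frac{j-1}{j+3}E_j$. For $j=1$ those two terms vanish. Since $E_N=N(N+1)d_N$, we obtain

$$
6L\|z^+-v_1\|^2\le E_1\le E_N\prod_{j=2}^N\frac{j-1}{j+3}=\frac{24\,d_N}{(N+2)(N+3)}. \tag{18}
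$$

In particular $d_N\ge0$, and (13) gives $L^2\|z^+-v_1\|^2\le2md_N$.

Finally, $u^+=G(z^+)-G(v_1)+4L(v_1-z^+)-m(z^+-z)$, and $G$ is $(L/2)$-Lipschitz. Hence

$$
\|u^+\|^2\le\Big(\tfrac92L\|z^+-v_1\|+m\|z^+-z\|\Big)^2\le81md_N+2m^2\|z^+-z\|^2.
$$

This proves the lemma, because $\phi(z)-\phi(z^+)=d_N+\frac m2\|z^+-z\|^2$. ∎

**Proposition 6.** *The BACG method produces its stated output with at most*

$$
(N+1)\left(2+\frac{81m\,\Delta(\phi)}{\rho^2}\right)
$$

*evaluations of $g$ and at most as many resolvents of $h$. Moreover, $\phi(\bar x)\le\phi(w)+2m\|w-z_0\|^2$ for every $w\in X$.*

*Proof.* By Lemma 5, no backward pass increases $\phi$. The last claim therefore follows from Lemma 4, which also shows that $\phi(z)-\inf_X\phi\le\Delta(\phi)$ after step 0.

Each backward pass that fails the test in step 2 decreases $\phi$ by more than $\rho^2/(81m)$. There are thus at most $81m\Delta(\phi)/\rho^2$ such passes. The only other passes are the first and the last, and every pass uses at most $N+1$ evaluations of each kind. ∎

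### 3.2. BACG-S scheme for min-max CNO problems

The smoothing scheme is a single call to the method above.

---

**BACG-S scheme**

**Input:** $(m,L_x,L_y)$ as in (A3), a pair $(z_0,y_0)\in X\times Y$, and scalars $\xi,\rho>0$.

**Output:** a quadruple $(\bar u,\bar v,\bar x,\bar y)$.

(1) Run the BACG method with $(g_\xi,h,m,M_\xi)$, $z_0$, and $\rho$ to obtain $(\bar x,\bar u)$.

(2) Set $\bar y=y_\xi(\bar x)$ and $\bar v=(y_0-\bar y)/\xi$.

---

**Theorem 7.** *Assume (A0)–(A4), and let $\Omega_\xi:=1+(\sqrt\xi L_y+\sqrt{L_x})/\sqrt m$. Then:*

*(a) the number of oracle calls made by the BACG-S scheme is at most*

$$
4\Omega_\xi\left[2+\frac{81m}{\rho^2}\left(\Delta(\hat p)+\frac{D_y^2}{2\xi}\right)\right]; \tag{19}
$$

*(b) if $\rho=\rho_x$ and $\xi\ge D_y/\rho_y$, the output satisfies (3);*

*(c) if $\rho=\delta/2$ and $\xi\ge\max\{2/m,\,32m\}D_y^2/\delta^2$, the point $\bar x$ satisfies (4).*

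*Proof.* (a) By Proposition 2 and (A4), conditions (P1)–(P2) hold with $(f,g,M)=(p_\xi,g_\xi,M_\xi)$, and

$$
\Delta(p_\xi+h)\le\Delta(\hat p)+D_y^2/(2\xi).
$$

Also $N+1\le2+2\sqrt{1+M_\xi/m}\le4\Omega_\xi$, so Proposition 6 gives (19). Step 2 needs no further call, since $\bar y$ was computed together with $g_\xi(\bar x)$.

(b) The conditions on $\bar u$ follow from Proposition 6, because $g_\xi(\bar x)=\nabla_x\Phi(\bar x,\bar y)$. The conditions on $\bar v$ follow from Proposition 2(b).

(c) As in (b), the output satisfies (3) with $(\rho_x,\rho_y)=(\delta/2,D_y/\xi)$. Proposition 1 then gives $\hat x$ with

$$
\|\hat x-\bar x\|\le D_y\sqrt{2/(m\xi)}\le\delta,\qquad
\inf_{\|d\|\le1}\hat p'(\hat x;d)\ge-\delta/2-D_y\sqrt{8m/\xi}\ge-\delta.\qquad∎
$$

Two remarks relate this theorem to [9]. First, since $\Delta(\hat p)=4mR(\hat p;1/(4m))$, the bound (19) is

$$
\mathcal O\left(\Omega_\xi\left[\frac{m^2R(\hat p;1/(4m))}{\rho^2}+\frac{mD_y^2}{\xi\rho^2}+1\right]\right).
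$$

This is the bound of [9, Propositions 8 and 9], over the same range of $\xi$, with $1$ in place of $\max\{1,\log\Omega_\xi\}$.

Second, when $D_y>0$, the smallest admissible $\xi$ gives $\mathcal O(\rho_x^{-2}\rho_y^{-1/2})$ calls in (b) and $\mathcal O(\delta^{-3})$ calls in (c), as the tolerances tend to zero. When $D_y=0$, any fixed $\xi>0$ gives $\mathcal O(\rho^{-2})$.

## 4. Linearly-constrained min-max optimization

We turn to (6). Following [9], we keep (A0)–(A3) and replace (A4) by two assumptions.

- **(A5)** The linear map $\mathcal A$ is nonzero, and $\mathcal F:=\{x\in X:\mathcal Ax=b\}$ is nonempty.
- **(A6)** For some $\hat c\ge0$, the value $V:=\inf_{x\in X}\{\hat p(x)+\frac{\hat c}2\|\mathcal Ax-b\|^2\}$ is finite.

An oracle call now includes a product with $\mathcal A$ and one with $\mathcal A^*$. Define

$$
U:=\inf_{w\in\mathcal F}\{\hat p(w)+2m\|w-z_0\|^2\},\qquad\Gamma:=U-V+\frac{D_y^2}{2\xi}. \tag{20}
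$$

In the notation of [9], $U-V=4mR_{\hat c}(\hat p;1/(4m))$. The scheme below uses the quadratic penalty (QP) doubling of [8, 9].

---

**QP-BACG-S scheme**

**Input:** $(m,L_x,L_y)$, $\hat c$, $(z_0,y_0)$, tolerances $\rho_x,\rho_y,\eta>0$, and a positive $\xi\ge D_y/\rho_y$.

**Output:** a quintuple $(\bar u,\bar v,\bar x,\bar y,\bar r)$.

(0) Set $c=\hat c+M_\xi/\|\mathcal A\|^2$.

(1) Run the BACG method from $z_0$ with $g=g_\xi+c\mathcal A^*(\mathcal A\cdot-b)$, $M=M_\xi+c\|\mathcal A\|^2$, and $\rho=\rho_x$ to obtain $(\bar x,\bar u)$.

(2) If $\|\mathcal A\bar x-b\|>\eta$, double $c$ and go to step 1. Otherwise set $\bar r=c(\mathcal A\bar x-b)$, $\bar y=y_\xi(\bar x)$, and $\bar v=(y_0-\bar y)/\xi$, and stop.

---

**Theorem 8.** *Under (A0)–(A3), (A5), and (A6), the scheme stops after*

$$
\mathcal O\left(\left[\Omega_\xi+\frac{\|\mathcal A\|}{\eta}\sqrt{\frac\Gamma m}+\|\mathcal A\|\sqrt{\frac{\hat c}m}\,\right]\left[1+\frac{m\Gamma}{\rho_x^2}\right]\right) \tag{21}
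$$

*oracle calls, with an absolute implied constant. Its output satisfies (3) with the first inclusion replaced by (7).*

*Proof.* Let $f_c:=p_\xi+\frac c2\|\mathcal A\cdot-b\|^2$ and $\phi_c:=f_c+h$. The penalty is convex and its gradient is $c\|\mathcal A\|^2$-Lipschitz, so (P2) holds in step 1. Proposition 2(a) gives $\phi_c\le\hat p$ on $\mathcal F$, as well as

$$
\phi_c(x)\ge V-\frac{D_y^2}{2\xi}+\frac{c-\hat c}2\|\mathcal Ax-b\|^2\qquad\text{for all }x\in X.
$$

Thus (P1) holds and $\Delta(\phi_c)\le\Gamma$. Proposition 6 gives $\phi_c(\bar x)\le U$, and hence $(c-\hat c)\|\mathcal A\bar x-b\|^2\le2\Gamma$.

Since $c>\hat c$, the scheme stops once $c\ge\hat c+2\Gamma/\eta^2$. The last penalty parameter $\bar c$ therefore satisfies

$$
\bar c\le\max\{\hat c+M_\xi/\|\mathcal A\|^2,\ 2\hat c+4\Gamma/\eta^2\}.
$$

Because $c\|\mathcal A\|^2\ge M_\xi\ge m$, Proposition 6 bounds the cost of step 1 by $\mathcal O\big(\|\mathcal A\|\sqrt{c/m}\,[1+m\Gamma/\rho_x^2]\big)$. These bounds grow geometrically, so their sum is at most a constant times the one for $\bar c$. This gives (21).

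At termination, $g(\bar x)=\nabla_x\Phi(\bar x,\bar y)+\mathcal A^*\bar r$. The required inclusions and inequalities follow from Proposition 6, Proposition 2(b), and the test in step 2. ∎

With $\xi=D_y/\rho_y$, the bound (21) is $\mathcal O(\rho_x^{-2}\rho_y^{-1/2}+\rho_x^{-2}\eta^{-1})$. In general it is the bound of [9, Proposition 11] without the logarithm, except that we display the tolerance-independent term $\|\mathcal A\|\sqrt{\hat c/m}$. That term is present in [9, Proposition 10] and is suppressed when Proposition 11 is deduced from it. It vanishes under (A4), where one may take $\hat c=0$.

## 5. Concluding remarks

The simplification comes from what the inner iteration is asked to deliver. A forward accelerated run delivers a small optimality gap, which must then be certified and converted into a residual. A backward pass delivers the residual itself and bounds it by the decrease just achieved. As a result, the proof of (3) involves no exact proximal point, $\varepsilon$-subdifferential, inner stopping test, linear convergence estimate, or final refinement. The theorems of Danskin and Sion, both used in [9], are not needed either.

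Like the schemes of [9], ours require the constants in (A3) and the exact resolvent in $y$. It would be interesting to know whether the midpoint argument also shortens the proofs in [4, 16, 19], where that resolvent is unavailable.

## Appendix A. Proof of Proposition 1

The second inclusion in (3) gives $p(\bar x)\le\Phi(\bar x,\bar y)+D_y\rho_y$. Combining this with the first inclusion and (8), we obtain, for every $w\in X$,

$$
\hat p(w)\ge\Phi(w,\bar y)+h(w)\ge\hat p(\bar x)-D_y\rho_y+\langle\bar u,w-\bar x\rangle-\tfrac m2\|w-\bar x\|^2.
$$

Thus $Q(w):=\hat p(w)-\langle\bar u,w-\bar x\rangle+m\|w-\bar x\|^2$ satisfies

$$
Q(w)\ge Q(\bar x)-D_y\rho_y+\tfrac m2\|w-\bar x\|^2. \tag{22}
$$

We check that $Q$ attains its minimum, although $X$ need not be closed. A minimizing sequence is bounded by (22). Along it, $p\ge\Phi(\cdot,\bar y)$ is bounded below by (8), so $h$ is bounded above. Since $h$ is closed, any cluster point $\hat x$ lies in $X$. It minimizes $Q$ because $p$ and $h$ are lower semicontinuous on $X$.

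Now $Q(\hat x)\le Q(\bar x)$ and (22) give $\|\hat x-\bar x\|\le\sqrt{2D_y\rho_y/m}$. The function $Q$ is convex by (8), so its directional derivatives at the minimizer $\hat x$ exist in $[0,+\infty]$. For $\|d\|\le1$, it follows that

$$
\hat p'(\hat x;d)\ge\langle\bar u-2m(\hat x-\bar x),d\rangle\ge-\rho_x-2\sqrt{2mD_y\rho_y}.\qquad∎
$$
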